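\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{algorithm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\op}[1]{\textup{\textsc{#1}}}
\newcommand{\var}[1]{\mathit{#1}}

\title{Durable Writable CAS and LL/SC\\ with Dynamic Leaving and Bounded Words}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give durable, detectable, writable CAS and LLSC objects that support \emph{dynamic leaving}. At every moment, $m$ objects occupy $O(m+n)$ words, where $n$ counts the processes present at that moment. Operations, recovery and detection take constant worst-case time, and no unbounded counters are used. The algorithms of Jayanti, Jayanti, and Jayanti, which we improve, keep memory for every process that has ever joined and need sequence numbers that never overflow.

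Our algorithms are deterministic and use reads, writes and double-width CAS on words of $w\ge 6\log_2N+O(1)$ bits, where $N$ bounds $n$. Detection values are kept modulo $2^w$, and each process handle holds one outstanding LL. Joining and leaving are lock-free, and a process that crashes inside either one remains counted in $n$. If leaving is not required, joining also takes constant time.

We also prove two lower bounds. With increasing detection values, as defined by Jayanti et al., $\Omega(m+n)$ words are necessary once each process may perform $2^{\Omega(w)}$ operations. For deterministic LLSC from bounded reads, writes and CAS, joining and LL cannot both take constant time if an object must shrink to constant space when everyone has left.
\end{abstract}

\section{Introduction}

In a machine with non-volatile memory (NVM), a crash erases the registers of a process and leaves shared memory intact. A process that crashes around a hardware CAS therefore loses the one bit it most needs, namely whether the CAS succeeded. A \emph{durable} object lets the restarted process finish the interrupted operation by calling \op{Recover}. A \emph{detectable} object also lets it learn the outcome by calling \op{Detect}.

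\paragraph{Writable CAS and LLSC}
A Writable-CAS object supports $\op{Read}()$, $\op{Write}(v)$ and $\op{CAS}(\var{old},\var{new})$. The last of these replaces the value by $\var{new}$ if it equals $\var{old}$, and reports whether it did. A Writable-LLSC object supports the following operations.
\begin{itemize}
\item $\op{LL}()$ returns the value and links the caller to the object.
\item $\op{VL}()$ reports whether the caller is linked.
\item $\op{SC}(v)$ reports whether the caller is linked and, if so, stores $v$ and breaks all links.
\item $\op{Write}(v)$ stores $v$ and breaks all links.
\end{itemize}

\paragraph{Two costs of helping}
Processes achieve detectability by recording one another's successes, and a helper can be delayed arbitrarily just before it does so. Its late write must not be mistaken for news about a later operation, which is usually ensured by unbounded sequence numbers. Its late write must also land in allocated memory, which is usually ensured by never freeing any.

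\paragraph{Previous work and the state-of-the-art}
Attiya et al.~\cite{ABH} and Ben-David et al.~\cite{BBFW} gave durable CAS objects for $N$ fixed processes, using unbounded identifiers. Ben-Baruch et al.~\cite{BHR} avoided these by storing $N$ extra bits in the CAS variable, and proved that $\Omega(N)$ bits are necessary.

The closest work is that of Jayanti, Jayanti, and Jayanti~\cite{JJJ}. In their algorithms a process joins by allocating a constant-size \emph{handle}. All methods take constant time. The space is $O(m+n)$ words for $m$ objects and the $n$ processes that have ever joined, plus a term for outstanding LLs. Their sequence numbers grow without bound. They pose two open problems: to reclaim the memory of processes that leave, and to prove or disprove an $\Omega(m+n)$ space lower bound.

\paragraph{Our contributions}
We use the same primitives as~\cite{JJJ}. We assume $w\ge6\log_2N+O(1)$, where $w$ is the word size and at most $N$ processes are present at once. Detection values wrap around modulo $2^w$. A process needs one handle per outstanding LL and is counted once per handle.
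\begin{enumerate}
\item \underline{Dynamic leaving} (Theorem~\ref{thm:leave}): we implement durable, detectable Writable-CAS and Writable-LLSC from bounded words, with constant-time operations and with space $O(m+n)$ for the \emph{current} number $n$ of processes. This answers the first open problem. Joining and leaving are lock-free rather than constant-time, and a crash inside either one strands $O(1)$ words.
\item \underline{Constant-time joining with bounded words} (Theorem~\ref{thm:join}): if no process leaves, every method takes constant time, including joining. The CAS bounds of~\cite{JJJ} thus hold in infinite runs on words of fixed size.
\item \underline{Optimal space} (Theorem~\ref{thm:space}): detectability as defined in~\cite{JJJ} requires $\Omega(m+n)$ words if each process may perform $2^{\Omega(w)}$ operations. This answers the second open problem for that definition.
\item \underline{The price of leaving} (Theorem~\ref{thm:price}): for deterministic LLSC from bounded reads, writes and CAS, the space bound of (1) is incompatible with the time bounds of (2).
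\end{enumerate}

\paragraph{Our approach}
We keep two constructions of~\cite{JJJ}, one for detectability and one for writability, and replace what lies beneath them. There are three new ingredients. First, a single constant-size automaton, advanced by all processes, supplies safe tags for all objects. Second, a newcomer that fails to register with this automaton is protected by that very failure, so it never has to retry. Third, a departing process cleans up after the previous departure and then deposits its own handle for the next one. Departures are paced so that they cannot starve the automaton.

\subsection{Other Related Work}

Announcing tags and scanning the announcements incrementally goes back to Anderson and Moir~\cite{AM} and Moir~\cite{Moir}. Without durability, and for $N$ fixed processes with one link each, Blelloch and Wei~\cite{BW} obtain constant-time LLSC from pointer-width CAS in $O(m+N^2)$ space. Bencivenga et al.~\cite{BHW} obtain $O(m+N)$ space and constant expected time with randomization and fetch-and-add. Both need narrower words than we do.

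Doherty et al.~\cite{DHLM} give a lock-free, space-adaptive LLSC. Hadzilacos et al.~\cite{HTT} give a wait-free universal construction whose space is linear in the point contention, under bounded concurrency and with additional primitives. Neither is durable or constant-time.

For reclamation we use the marked lists of Harris~\cite{Harris} and Michael~\cite{MList}, hazard pointers~\cite{HP}, and the technique of handing a retired record to a process that guards it~\cite{HLM,CRF}. In our setting the records being freed are the ones that contain the hazard pointers. Theorem~\ref{thm:price} adapts a covering argument of Aghazadeh and Woelfel~\cite{AW}.

\section{Model}\label{sec:model}

Asynchronous processes apply reads, writes and CAS to NVM variables of one or two words. A word has $w$ bits and can hold a value or a pointer. Processes crash and restart independently, losing only their local state. In one step, \textbf{new} returns an initialized constant-size record at an arbitrary unused address, and \textbf{free} releases a record. Accessing or freeing unallocated memory is an error. \emph{Space} is the number of allocated words.

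After crashing in an operation on an object, a process calls that object's \op{Recover} until one call finishes. The operation is then \emph{complete}. \emph{Durable linearizability} requires each operation to take effect atomically between its invocation and completion, except that a crashed operation may have no effect.

\op{Recover} and \op{Detect} take only the caller's handle as argument. Suppose \op{Detect} returns $(d_1,r_1)$ just before an operation and $(d_2,r_2)$ just after its completion. \emph{Detectability}~\cite{JJJ} requires one of the following:
\begin{enumerate}
\item $d_2>d_1$, and the operation took effect with response $r_2$.
\item $d_2=d_1$, and the operation is safe to repeat: it did not take effect, or it is a read, LL or VL, or it left the state unchanged, or it is a write that was overwritten at once.
\end{enumerate}
Bounded values cannot increase forever. We say \emph{detectable modulo $2^w$} when $d_2>d_1$ is replaced by $d_2=(d_1+1)\bmod 2^w$. Our counters start at $0$, so our algorithms meet the original definition for the first $2^w-1$ operations of each handle.

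A process joins by calling \op{CreateHandle}. When it has no incomplete operation, it may leave by calling \op{DestroyHandle}. It is \emph{present} from the start of the first call to the end of the second. If it crashes inside either call, it abandons the call and may join afresh. The abandoned identity counts as present forever. Some such loss is unavoidable, here as in~\cite{JJJ}, because a crash just after \textbf{new} erases the only pointer to the record.

A handle keeps only the link from its latest LL. A process with several handles counts as several processes. Throughout, at most $N$ processes are present at once. Our algorithms assume $w\ge 6\log_2N+c_0$ for an absolute constant $c_0$. They use $N$ only to size bit fields, so they can derive it from $w$. We set
\[
B=9N+4,\qquad Q=16B+2,\qquad L=(Q+4B)(B+1),\qquad R=3L+1 .
\]

\section{The \op{Cell} Building Block}\label{sec:cell}

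A \emph{cell} is a non-writable LLSC variable that tolerates crashes but offers no detection. Until Section~\ref{sec:leave}, nobody leaves, \op{CreateHandle} merely allocates a handle, and the starred lines of the code are skipped.

\subsection{Intuitive description of Algorithm \op{Cell}}

A cell stores a payload and a tag $(s,e,c)$, initially $(0,0,0)$. \op{Link}, \op{Valid} and \op{Commit} play the roles of LL, VL and SC. They must ensure that a tag does not return to a cell while some process holds a link with that tag.
\begin{enumerate}
\item Each change increments $c$ modulo $R$, so a tag can return only after $R$ changes.
\item Each change copies the global \emph{epoch} $G.E$ into $e$. A link announces in its handle the field $e$ that it saw, together with the current epoch $g$.
\item Each change also advances a search for the next epoch by one \op{Tick}. The search tests a candidate $F$ against the announcements, one handle at a time. It ignores announcements with $g=E$, so new links cannot prolong it. It also never selects the $g$ of a standing announcement, so that announcement is not ignored in the next search.
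\item The search sees only \emph{listed} handles, and an unlisted process makes just one attempt per link to join the list. If the attempt fails, the list has grown. Since $s$ records the length of the list, the tag that the process saw can then never return. This field cannot overflow, because it counts handles and not operations.
\end{enumerate}

\begin{algorithm}[ht]
\caption{\op{Cell}. The fields of a link's payload are those of its stored copy \texttt{l.x}.}
\begin{small}
\begin{verbatim}
shared:  Head = (top,size) = (nil,0)
         cell G with payload (E,F,cursor) = (0,0,root)
handle:  A[0..6] = empty,  In = false,  Next

Enroll(h)
 1   (t,s) <- Head
 2   if t != nil then t.In <- true
 3   if not h.In then { h.Next <- t;  CAS(Head, (t,s), (h,s+1)) }
Step(h,a,j)
 4   if a = root then return Head.top else return a.Next
Link(h,j,X)
 5   x <- X
 6   Enroll(h)
 7   g <- G.E
 8   h.A[j] <- (x.e, g)
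 9   ok <- (X = x);  return the link (address of X, x, ok)
Valid(l)
10   return l.ok and (l's cell holds l.x)
Commit(h,l,v)
11   if not l.ok then return false
12   if l's cell is not G then Tick(h)
13   s <- Head.size;  e <- G.E
14   return CAS(l's cell, l.x, (v, s, e, (l.x.c + 1) mod R))
Tick(h)
15   l <- Link(h,0,G);  (E,F,a) <- l.payload
15*  if a != root then { h.H[1] <- a;  if not Valid(l) then return }
16   b <- Step(h,a,2)
17   if b = fail then u <- (E, F, root)
18   else if F = E, or b != nil and some b.A[i] = (e,g) has
             g != E and F in {e,g}, then u <- (E, (F+1) mod Q, root)
19   else if b = nil then u <- (F, 0, root)
20   else u <- (E, F, b)
21   Commit(h,l,u)
\end{verbatim}
\end{small}
\end{algorithm}

\subsection{\op{Cell} Proof Outline}

The \emph{anchor} of a link is the time of its read at Line~9 if $\var{ok}$ is true, and of its read at Line~5 otherwise. In both cases the cell holds $x$ at the anchor. A link is \emph{live} until its announcement slot is overwritten. We apply \op{Valid} and \op{Commit} only to live links, and we reserve slot $0$ for \op{Tick}.

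The changes of $G$ that come from Line~19 divide the run into \emph{rounds}, each such change ending a round. Let $E_r$ be the epoch during round $r$.

\begin{lemma}\label{lem:enroll}
A handle is pushed on the list at most once, and its $\var{Next}$ field never changes afterwards. When $\op{Enroll}(h)$ returns, either $h$ is listed or $\var{Head.size}$ increased during the call.
\end{lemma}

\begin{lemma}\label{lem:round}
Each round contains at most $L$ changes of $G$. If an announcement $(e,g)$ stays in a listed handle throughout round $r$, then $E_{r+1}\ne g$. If in addition $E_r\ne g$, then $E_{r+1}\ne e$.
\end{lemma}

\begin{theorem}\label{thm:cell}
Applied to a live link, \op{Valid} and \op{Commit} return true exactly when the cell has not changed since the link's anchor. Every method of Algorithm \op{Cell} takes $O(1)$ steps.
\end{theorem}

The proofs are in Appendix~\ref{app:cell}.

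\section{\op{DurCell} and \op{DurObj}: durable Writable CAS and LLSC}\label{sec:dur}

The two layers in this section adapt the algorithms DurEC, DurECW and DuraCAS of~\cite{JJJ}. DurEC compares sequence numbers by size. Our tags have no order, so we use alternating bits and validation instead.

\subsection{Intuitive description of Algorithm \op{DurCell}}

A \op{DurCell} keeps its data in a cell $Y$, and \op{Store} is its SC operation. A \op{Store} first competes to place its handle in a second cell $X$. A successful \op{Commit} at Line~25 is an \emph{install}. Any process can then advance the installer's detection counter $D$ by $\delta\in\{0,1\}$ and copy its data to $Y$. A successful \op{Commit} at Line~32 is a \emph{move}. An install is \emph{pending} until the next move. Recovery consists of calling \op{Forward}.

\begin{algorithm}[ht]
\caption{\op{DurCell}. Reading a cell yields its payload.}
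\begin{small}
\begin{verbatim}
object:  cells X = (hndl,bit) = (nil,0),  Y = (data,bit) = (initial data,0)
handle:  cell D = 0,  registers Data, Goal

Peek():     return Y.data
Load(h,j):  return Link(h,j,Y)                  // called with j >= 3
Store(h,l,v,delta)
22   p <- Link(h,1,X)
23   if not Valid(l) then return false
24   h.Data <- v;  h.Goal <- (h.D + delta) mod 2^w
25   if p.bit = l.bit then r <- Commit(h, p, (h, 1 - p.bit)) else r <- false
26   Forward(h);  return r
Forward(h)
27   y <- Link(h,1,Y);  (u,b) <- X
28   if b = y.bit then return
28*  h.H[0] <- u;  if not Valid(y) then return
29   d <- Link(h,2,u.D);  v <- u.Data;  g <- u.Goal
30   if not Valid(y) then return
31   if d.payload != g then Commit(h,d,g)
32   Commit(h, y, (v,b))
\end{verbatim}
\end{small}
\end{algorithm}

\begin{lemma}\label{lem:durcell}
\op{DurCell} is durably linearizable: $\op{Store}(h,l,v,\delta)$ succeeds, and sets the data to $v$, exactly when no \op{Store} on the object has succeeded since the anchor of $l$. The counter $h.D$ advances by $\delta$ between the invocation and completion of each successful \op{Store} by $h$, and changes at no other time.
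\end{lemma}

The proof is in Appendix~\ref{app:durcell}.

\subsection{Intuitive description of Algorithm \op{DurObj}}

An object consists of two \op{DurCell}s, $W$ and $Z$, and its value is $Z.\var{val}$. A write waits in $W$ while the flags of $W$ and $Z$ differ, and every CAS or SC tries to transfer it before updating $Z$. An LL prepares its link in a spare slot and activates it with one write, so a crash cannot leave a half-built link in use.

\begin{algorithm}[ht]
\caption{\op{DurObj}. A CAS object omits Lines 45--49; an LLSC object omits Lines 36 and 39--44.}
\begin{small}
\begin{verbatim}
object:  DurCells W, Z with data (val,flag) = (initial value,0)
handle:  Saved[0..1] = empty,  Cur = 0

Transfer(h)
33   z <- Z.Load(h,3);  q <- W.Peek()
34   if z.flag != q.flag then Z.Store(h,z,q,0)
Write(h,v)
35   q <- W.Load(h,4);  z <- Z.Peek()
36   if z.val = v then return true
37   if z.flag = q.flag then W.Store(h, q, (v, 1 - q.flag), 1)
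38   Transfer(h);  Transfer(h);  return true
Read(h)
39   return Z.Peek().val
CAS(h,old,new)
40   repeat twice:
41      z <- Z.Load(h,4)
42      if z.val != old then return false;  if old = new then return true
43      Transfer(h);  if Z.Store(h, z, (new,z.flag), 1) then return true
44   return false
LL(h)
45   i <- 1 - h.Cur;  z <- Z.Load(h,5+i)
46   h.Saved[i] <- z;  h.Cur <- i;  return z.val
VL(h)
47   z <- h.Saved[h.Cur];  return (z was loaded from this Z) and Valid(z)
SC(h,v)
48   if not VL(h) then return false
49   z <- h.Saved[h.Cur];  Transfer(h);  return Z.Store(h, z, (v,z.flag), 1)
Recover(h)
50   W.Forward(h);  Z.Forward(h);  Transfer(h);  Transfer(h)
Detect(h)
51   return (h.D, true)
\end{verbatim}
\end{small}
\end{algorithm}

\begin{theorem}\label{thm:join}
Suppose at most $N$ handles are created and $w\ge6\log_2N+c_0$. In every run, finite or infinite, Algorithms 1--3 have the following properties.
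\begin{enumerate}
\item They implement Writable-CAS, and Writable-LLSC with one link per handle. The objects are durably linearizable and detectable modulo $2^w$.
\item Every method, including \op{CreateHandle}, \op{Recover}, \op{Detect} and object construction, takes $O(1)$ steps in the worst case.
\item With $m$ objects and $n$ handles created, they occupy $O(m+n)$ words of $w$ bits.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:durobj}.

\section{\op{Roster}: handles for dynamic leaving}\label{sec:leave}

We now enable the starred lines, make \op{Enroll} do nothing, and replace \op{CreateHandle} and \op{Step} by those of Algorithm~4. The list hangs from a permanent record $\var{root}$, and $\var{Head.size}$ stays $0$.

\subsection{Intuitive description of Algorithm \op{Roster}}

A process writes a handle's address to one of its hazard registers $H[0..2]$ before touching that handle. It cannot simply remove its own handle from the list and then inspect the others, because its hazard registers would no longer be seen. Leaving therefore works as follows.
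\begin{enumerate}
\item A process departs by \emph{parking} its handle in $\var{Last}$ (Line~60). If $\var{Last}$ is occupied, it first \emph{claims} the occupant $d$ (Line~62) and removes it.
\item It waits for a round to end, driving the round itself (Line~63). A removal can force the epoch search to restart, and this wait bounds the number of restarts in a round.
\item It marks $d$, ensures that $d$ is unlinked, and drives the cursor of $G$ off $d$. At the end of Line~66, $d$ is \emph{retired}.
\item It frees $d$ if no hazard register names it. Otherwise it leaves $d$ in the $\var{Keep}$ register paired with such a hazard register, and takes over whatever was kept there. Before this, it empties and seals the $\var{Keep}$ registers of $d$.
\end{enumerate}
A \emph{walk} is a sequence of calls to \op{Step}, the first from $\var{root}$ and each later one from the handle returned by the call before it. It \emph{visits} the handles returned. In Lines~65 and~71 the caller alternates between $j=1$ and $j=2$, and the walk ends when \op{Step} returns $\var{nil}$ or $\var{fail}$.

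\begin{algorithm}[ht]
\caption{\op{Roster}.}
\begin{small}
\begin{verbatim}
shared:  root.Next = (nil,0),  Last = nil
handle:  Next = (pointer,mark),  H[0..2] = nil,  Keep[0..2] = nil

CreateHandle()
52   h <- new handle
53   repeat { t <- root.Next;  h.Next <- t } until CAS(root.Next, t, (h,0))
54   return h
Step(h,a,j)
55   (b,k) <- a.Next
56   if k = 1 then return fail;  if b = nil then return nil
57   h.H[j] <- b;  if a.Next != (b,0) then return fail
58   (c,k) <- b.Next;  if k = 0 then return b
59   CAS(a.Next, (b,0), (c,0));  return fail
DestroyHandle(h)
60   while not CAS(Last, nil, h):
61      d <- Last
62      if d != nil and CAS(Last, d, nil) then
63         g <- G.E;  h.A[1] <- (g,g);  while G.E = g do Tick(h)
64         repeat (c,k) <- d.Next until CAS(d.Next, (c,0), (c,1))
65         repeat a walk until one ends with nil
66         Tick(h);  Tick(h)
67         for i <- 0 to 2:
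68            repeat x <- d.Keep[i] until CAS(d.Keep[i], x, sealed)
              Dispose(h,x)
69         Dispose(h,d)
Dispose(h,x)
70   while x != nil:
71      walk, stopping early at a visited b with b.H[i] = x for some i
72      if it stopped early then
           y <- b.Keep[i];  if y != sealed and CAS(b.Keep[i],y,x) then x <- y
73      else if it ended with nil then { free(x);  return }
\end{verbatim}
\end{small}
\end{algorithm}

\subsection{\op{Roster} Proof Outline}

A \emph{mutation} is a successful CAS at Line~53 (a push), Line~64 (a mark) or Line~59 (an unlink). A link now also ceases to be live when its handle is parked or its cell is freed.

\begin{lemma}\label{lem:count}
When $n$ processes are present, at most $9n+4$ handles are allocated.
\end{lemma}

\begin{lemma}\label{lem:walk}
A walk has at most $B+1$ calls. If it ends with $\var{nil}$, it visits every handle that is listed throughout it. If it ends with $\var{fail}$, a mutation occurs during it.
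\end{lemma}

\begin{lemma}\label{lem:safe}
A retired handle is neither listed nor the cursor of $G$. No step accesses a freed handle.
\end{lemma}

\begin{lemma}\label{lem:mut}
At most $4B$ mutations occur in a round.
\end{lemma}

\begin{theorem}\label{thm:leave}
Suppose at most $N$ processes are present at once and $w\ge6\log_2N+c_0$. Any number of processes may join over time. Algorithms 1--4 have the following properties.
\begin{enumerate}
\item They implement Writable-CAS, and Writable-LLSC with one link per handle. The objects are durably linearizable and detectable modulo $2^w$, and freed memory is never accessed.
\item Object operations, \op{Recover}, \op{Detect} and object construction take $O(1)$ steps in the worst case.
\item \op{CreateHandle} and \op{DestroyHandle} are lock-free: if one such call takes infinitely many steps, infinitely many such calls finish.
\item At every moment they occupy $O(m+n)$ words of $w$ bits, where $m$ is the number of objects and $n$ is the number of processes then present, including identities abandoned by a crash while joining or leaving.
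\end{enumerate}
\end{theorem}

The proofs are in Appendix~\ref{app:roster}.

\section{Lower bounds}

The first bound rests on the fact that memory must retain the detection value of every crashed process. It holds for any set of primitives.

\begin{theorem}\label{thm:space}
Let $m\ge1$ and $n,J,w\ge2$. Consider a deterministic implementation of CAS or LLSC objects with $w$-bit values, writable or not, whose methods terminate when run alone. Suppose it is durably linearizable and detectable, with increasing detection values, in all runs of at most $3(nJ+m)$ operations. Then some such run with $m$ objects and $n$ processes uses at least
\[
\frac{m(w-1)+(n-1)\log_2J}{2w+2}
\]
words. For $J=2^{\Omega(w)}$ this is $\Omega(m+n)$.
\end{theorem}

Our algorithms satisfy the hypothesis whenever $3(nJ+m)<2^w$. Taking $J=2^{\lfloor w/2\rfloor}$ shows that their space is optimal up to a constant factor.

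The second bound shows that, for LLSC, Theorems~\ref{thm:join} and~\ref{thm:leave} cannot be merged. It does not use crashes.

\begin{theorem}\label{thm:price}
Consider a deterministic linearizable implementation of one LLSC object in the model of Section~\ref{sec:model}. Suppose it is correct in all runs with at most $N$ processes present, and its methods terminate when run alone. Suppose at most $K$ words are allocated whenever nobody is present, and \op{CreateHandle} followed by \op{LL} takes at most $T$ steps. Assume the address space has room to set aside $T+K$ records for each of $N$ processes. Then $(2T+1)K\ge N-1$.
\end{theorem}

Thus, if $K=O(1)$ and LL takes constant time, joining takes $\Omega(N)$ steps in the worst case. Both proofs are in Appendix~\ref{app:lower}.

\section{Discussion and Remarks}

Constant-time durable CAS and LLSC need neither unbounded sequence numbers nor permanent per-process memory. These results are asymptotic. We have not optimized the tag width, and step complexity does not charge for contention on $G$. We also do not implement the external-context objects of~\cite{JJJ}, whose contexts increase forever by definition.

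Three questions remain. Can joining and leaving be made wait-free, in $O(N)$ steps, with the same primitives? Does Theorem~\ref{thm:price} hold for detectable CAS? And does constant-time CAS on $O(\log n)$-bit words need $\Omega(n)$ words if detection only has to flip a bit? The proof of Theorem~\ref{thm:space} does not cover that weaker requirement.

\appendix
\section{Appendix}

\subsection{Proof of correctness of \op{Cell}}\label{app:cell}

\begin{proof}[Proof of Lemma~\ref{lem:enroll}]
Only the owner of $h$ pushes $h$. Suppose $h$ was pushed before the owner executes Line~1. If $t=h$, Line~2 sets $h.\var{In}$. Otherwise another handle was pushed directly on top of $h$, and its owner set $h.\var{In}$ first. In both cases the body of Line~3 is skipped, regardless of earlier crashes.

For the second claim, $h.\var{In}$ is true only if $h$ is listed. If it is false, the CAS either lists $h$ or fails because of another push.
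\end{proof}

The rest of the proof uses three properties of the list, with walks defined as in Section~\ref{sec:leave}. They are immediate when the list only grows.
\begin{itemize}
\item[(P1)] At most $B$ handles are allocated at any time.
\item[(P2)] A walk has at most $B+1$ calls. If it ends with $\var{nil}$, it visits every handle listed throughout it.
\item[(P3)] Among walks that occupy disjoint time intervals of one round, at most $4B$ end with $\var{fail}$.
\end{itemize}
We prove the following invariant by induction on time.
\begin{itemize}
\item[(I)] While a link $l$ with $l.\var{ok}$ true is live, no change of its cell since its anchor has written $l.x$.
\end{itemize}
Assume (I) for all changes before time $t$, and consider the run up to $t$. Two facts hold there.
\begin{itemize}
\item[(F1)] The anchor of a successful \op{Commit} is later than the previous change of its cell. Otherwise that change would violate (I).
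\item[(F2)] $G$ changes during every \op{Tick} that runs to its end. Either the \op{Tick} changes $G$, or it finds contents different from those it first read.
\end{itemize}

\begin{proof}[Proof of Lemma~\ref{lem:round}, up to time $t$]
By (F1), the successful \op{Tick}s of round $r$ execute Lines~16--20 one after another, within the round. Their calls to \op{Step} form consecutive walks, a new one starting whenever the cursor is $\var{root}$. The candidate $F$ is fixed during each walk. A walk ends by failing (Line~17), rejecting $F$ (Line~18), or ending the round (Line~19).

An announcement $(e,g)$ that causes a rejection has $g\ne E_r$, so its owner read $g$ before the round began. At the start of the round, each allocated handle has at most seven such announcements stored and one about to be written. By (P1) these contain at most $16B$ values. Counting $E_r$, at most $Q-1$ candidates can be rejected. Candidates are tried in the order $0,1,\dots$, so there are at most $Q-1$ rejections. By (P3) the round has at most $Q+4B$ walks, and by (P2) it has at most $L$ changes.

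The last walk of the round has $F=E_{r+1}\ne E_r$. By (P2) it reads the announcement in the statement of the lemma, and it does not reject. If $g=E_r$, then $E_{r+1}\neq g$. If $g\ne E_r$, then $E_{r+1}\notin\{e,g\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cell}]
Suppose a \op{Commit} at time $t$ violates (I) for a link with anchor $t_0$, contents $x$ and handle $h$. The field $c$ has returned to $x.c$, so the cell changed at least $R$ times in $(t_0,t]$. By (F1), this \op{Commit} executes Line~13 after all the earlier ones of these changes.

If $\var{Head.size}$ increased during Line~6 of the link, then Line~13 reads $s>x.s$, a contradiction. So $h$ is listed, and it holds the announcement $(x.e,g)$ throughout $[t_0,t]$.

Between $t_0$ and that execution of Line~13, $G$ changes at least $R-1=3L$ times. This is clear if the cell is $G$. Otherwise, by (F1), each of the last $R-1$ changes is made by a \op{Commit} that ran a whole \op{Tick} after the preceding change, and (F2) applies.

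So if $t_0$ lies in round $r$, Line~13 reads the epoch of a round $r'\ge r+3$. The announcement is in place throughout rounds $r'-2$ and $r'-1$. Lemma~\ref{lem:round} gives $E_{r'-1}\ne g$, and then $E_{r'}\ne x.e$. Hence the \op{Commit} does not write $x$. This proves (I).

For a link with $\var{ok}$ true, (I) says that the cell holds $x$ exactly when it has not changed since the anchor. If $\var{ok}$ is false, the cell changed between Lines~5 and~9, so returning false is correct. The time bound holds because a \op{Commit} on $G$ does not call \op{Tick}.
\end{proof}

\subsection{Proof of correctness of \op{DurCell}}\label{app:durcell}

\begin{proof}[Proof of Lemma~\ref{lem:durcell}]
Links that are in use at the same time occupy different slots, so Theorem~\ref{thm:cell} applies to all of them.

\emph{Installs and moves alternate.} An install flips $X.\var{bit}$, a move flips $Y.\var{bit}$, and the bits start equal. We show by induction that they are equal just before an install and differ just before a move.

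For an install, $X$ is unchanged since the anchor of $p$. The tests at Lines~23 and~25 show that the bits were equal at Line~23. By induction, no move has occurred since. For a move, $Y$ is unchanged since the anchor of $y$, so the bits differed when Line~27 read $X$. By induction, no install has occurred since.

\emph{An install is moved before its \op{Store} completes.} Suppose an install is pending when a \op{Forward} starts, and the \op{Forward} ends with no move having occurred. Then $X$ and $Y$ were constant during the call, so it reached Line~32 and succeeded, a contradiction. The installer finishes a \op{Forward} at Line~26 or during recovery, which proves the claim.

Consequently a handle $u$ has at most one pending install over all objects, and $u.\var{Data}$ and $u.\var{Goal}$ are constant while it is pending. If a \op{Forward} passes Line~28, the install it read was pending at some time after the anchor of $y$. In particular $u\ne\var{nil}$. If it also passes Line~30, that install was pending throughout Line~29, so $v$ and $g$ are its data and goal. Each move therefore writes the data of the preceding install.

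\emph{The counter.} We prove two claims together by induction on time:
\begin{itemize}
\item[(a)] $u.D$ changes only while an install by $u$ is pending, and only to that install's goal.
\item[(b)] When an install by $u$ is moved, $u.D$ equals its goal.
\end{itemize}
For (b), consider the mover at Line~31. It saw $g$ in $u.D$, or wrote $g$, or failed because $u.D$ changed. By (a), such a change wrote $g$, and $u.D$ remains $g$ until the move. For (a), a successful \op{Commit} at Line~31 means that $u.D$ has differed from $g$ ever since the anchor of $d$. The install was pending at that anchor, so by (b) it is still pending. Together with Line~24, these claims give the statement about $h.D$.

\emph{Linearization.} Linearize \op{Peek} at its read, \op{Load} at its anchor, and an installing \op{Store} at its move. For such a \op{Store}, $Y$ is unchanged from the anchor of $l$ to Line~23, and by the alternation argument from there to the move. So its success is correct. A crashed \op{Store} that did not install has no effect.

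Linearize a \op{Store} that returns false at its return. We must show that $Y$ has changed since the anchor of $l$. Suppose not. Then Line~23 is passed, and either $p.\var{bit}\ne l.\var{bit}$ or the \op{Commit} at Line~25 fails. In both cases an install is pending when Line~26 starts. It is moved during that line, a contradiction.
\end{proof}

\subsection{Proof of correctness of \op{DurObj}}\label{app:durobj}

This argument follows~\cite{JJJ}; we include it because our base objects differ.

\begin{proof}[Proof of Theorem~\ref{thm:join}]
Line~50 completes any interrupted \op{Store} before another begins. By Lemma~\ref{lem:durcell}, we may treat $W$ and $Z$ as atomic. Call a successful \op{Store} a \emph{post} at Line~37, a \emph{delivery} at Line~34, and an \emph{update} at Line~43 or~49. A post flips the flag of $W$, a delivery flips the flag of $Z$, and an update flips neither.

\emph{Posts and deliveries alternate.} A posting write sees equal flags at its \op{Peek}, and $W$ is unchanged from its \op{Load} to its post. By induction no delivery intervenes, so the flags are equal just before the post. Symmetrically, the flags differ from a deliverer's \op{Peek} until its delivery. So each delivery carries the value of the preceding post.

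\emph{Two transfers suffice.} Suppose the flags differ at time $t$, and a process then runs two whole \op{Transfer}s. We claim that a delivery occurs between $t$ and the end of the second. Otherwise both \op{Store}s fail, so each \op{Transfer} overlaps an update. The link used by the second update has its anchor after the first update, hence after $t$. Between that anchor and the second update, $Z$ is unchanged and the updater runs a whole \op{Transfer}. That \op{Transfer} delivers, a contradiction.

\emph{Writes.} Linearize a posting write at its delivery. By Line~38 or~50, this precedes its completion. Linearize a write that returns at Line~36 at its \op{Peek}.

For any other write that returns, the flags differ at some time during Lines~35--37, since otherwise it would post. A delivery therefore occurs during the write. Linearize the write immediately before the delivered one, which overwrites it.

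\emph{Other operations.} Linearize an updating CAS or SC at its update. Linearize an LL at its \op{Load}, provided it writes $h.\var{Cur}$. An LL that crashes earlier leaves the previous link and its slot intact. Linearize a Read, a VL, a failed SC, or a CAS that returns at Line~42 at the access that determines its response. All remaining crashed operations have no effect.

The object's value is now always $Z.\var{val}$, apart from the immediately overwritten writes. In an LLSC object, $Z$ changes exactly when writes or successful SCs take effect. So all these responses are correct.

It remains to linearize a CAS that returns at Line~44, at a time when $Z.\var{val}\ne\var{old}$. Suppose $Z.\var{val}=\var{old}$ throughout the CAS. Updates of a CAS object change its value, so the two failures were caused by deliveries. Take two consecutive deliveries during the CAS. The write behind the second one performed its \op{Peek} between them, by the alternation argument. It saw $\var{old}$ and passed Line~36, so the value it delivers is not $\var{old}$. This is a contradiction.

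\emph{Detection and cost.} By Lemma~\ref{lem:durcell}, $h.D$ advances by one if the operation posts or updates, and is unchanged otherwise. Operations that post or update take effect with response true, and all others are safe to repeat.

Every method makes $O(1)$ calls to \op{Cell} methods. An object has four cells and a handle has $O(1)$ fields. A tag takes $4\log_2N+O(1)$ bits. The largest payload, that of $G$, takes $w+2\log_2N+O(1)$ bits. So every cell fits in two words.
\end{proof}

\subsection{Proof of correctness of \op{Roster}}\label{app:roster}

Different allocations at the same address count as different handles. Lemmas~\ref{lem:count}--\ref{lem:mut}, invariant (I), and the claims of Appendix~\ref{app:durcell} are established by a single induction on the length of the run. Each argument uses the other statements only for earlier steps.

\begin{proof}[Proof of Lemma~\ref{lem:count}]
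Every allocated handle has exactly one of five roles:
\begin{itemize}
\item[(a)] it belongs to a present process and is not yet parked;
\item[(b)] it is in $\var{Last}$;
\item[(c)] it is claimed by a process that has not reached Line~69;
\item[(d)] it is the $x$ of a call to \op{Dispose}, or has just been taken at Line~68;
\item[(e)] it is in a $\var{Keep}$ register.
\end{itemize}
Each successful CAS on $\var{Last}$ or $\var{Keep}$ transfers the handles currently at the addresses involved, so this remains true when addresses are reused. A process that crashes in \op{DestroyHandle} keeps its handles in their roles and stays present.

There are at most $2n+1$ handles in roles (a)--(c) and at most $n$ in role (d). Handles in roles (d) and (e) are retired, and their $\var{Keep}$ registers are permanently sealed. So at most $3(2n+1)$ handles have role (e). The total is at most $9n+4$.
\end{proof}

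\begin{proof}[Proof of Lemma~\ref{lem:walk}]
The list consists of the handles pushed and not yet unlinked, newest first, and only marked handles are unlinked. Pushes and marks clearly preserve this. A marked $\var{Next}$ field never changes. When the CAS at Line~59 succeeds, neither $a$ nor $b$ has been freed, by Lemma~\ref{lem:safe}. Since $a$ is unmarked, it is $\var{root}$ or is listed. Its successor is the marked handle $b$, whose successor is still $c$. So the CAS removes exactly $b$.

A \op{Step} that returns $b$ saw $b$ as the successor of $a$ in the list at Line~57. One that returns $\var{nil}$ saw $a$ at the end of the list. A walk therefore visits successively older handles and skips none that is listed throughout it. Every visited handle was already pushed, and not yet unlinked, when the first call executed Line~57. So at most $B$ handles are visited.

If a walk fails at Line~56, then $a$ was marked after the preceding call saw it unmarked. If it fails at Line~57, then $a.\var{Next}$ changed. If it fails at Line~59, the CAS either is a mutation or fails because of one.
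\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:safe}]
A walk that starts after $d$ is marked cannot visit $d$. By Lemma~\ref{lem:walk}, $d$ is unlinked by the end of Line~65. By (F2), $G$ changes at least twice during Line~66. By (F1), the second of these changes and all later ones come from \op{Tick}s that call \op{Step} after the first. These cannot visit $d$, so $d$ is never the cursor once it is retired.

Suppose a process writes an address to $h.H[j]$, and afterwards the handle $x$ at that address is at some moment allocated and unretired. We claim that $x$ is not freed while $h.H[j]$ is unchanged and $h$ is unparked. Freeing $x$ requires a walk at Line~71 that starts after $x$ is retired and ends with $\var{nil}$. The handle $h$ is listed throughout that walk. So the walk visits $h$, finds $x$ in $h.H[j]$, and stops early. This proves the claim.

A process accesses its own handle only before parking it, and a claimed handle only in role (c). Every other access follows one of three validations.
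\begin{itemize}
\item At Line~57, $b$ is listed.
\item At Line~15*, $a$ is the cursor of $G$.
\item At Line~28*, $u$ has a pending install, so its owner has an incomplete operation and has not begun to leave.
\end{itemize}
In each case the handle is allocated and unretired, so the claim applies. The hazard register is not reused until the accesses end: \op{Forward} uses $H[0]$, \op{Tick} and walks use $H[1]$ and $H[2]$, and no process calls \op{Tick} during its own walk. Finally, only the process holding $x$ in role (d) frees it, so it is freed at most once.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:mut}]
By Line~63, a round ends between the claiming and the marking of a handle. Every handle marked or unlinked in round $r$ was therefore allocated when round $r$ began. By Lemma~\ref{lem:count}, the round has at most $B$ marks and $B$ unlinks. The list never has more than $B$ handles, so the round has at most $2B$ pushes.
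\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:leave}]
Lemmas~\ref{lem:count}, \ref{lem:walk} and~\ref{lem:mut} give (P1)--(P3). The announcement at Line~63, like that at Line~8, is written directly after reading $g$, so the count in Lemma~\ref{lem:round} covers it. The handle of every live link is listed, which replaces Lemma~\ref{lem:enroll}. Appendix~\ref{app:cell} therefore applies. Line~28* returns only if $Y$ has changed, so Appendices~\ref{app:durcell} and~\ref{app:durobj} apply too. With Lemmas~\ref{lem:count} and~\ref{lem:safe}, this proves Parts 1, 2 and 4.

For Part 3, first consider the loop at Line~63. Its announcement stays in place while it runs. By Lemma~\ref{lem:round}, the epoch differs from $g$ at all times after two rounds have ended. By (F2), the loop ends within $2L$ \op{Tick}s.

Now suppose only finitely many calls to \op{CreateHandle} and \op{DestroyHandle} finish. At most $N$ processes are present at once, so only finitely many handles are ever created. Hence after some time $\tau$ there is no allocation, mutation, change of $\var{Last}$, retirement, sealing or freeing.

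A \op{Step}, \op{Tick} or \op{Forward} begun after $\tau$ writes only unretired handles to hazard registers. Indeed, at some time after $\tau$ the handle written was listed, was the cursor, or had a pending install. So eventually each hazard register either holds one fixed retired handle forever or never holds a retired handle again. After that, and after finitely many CASes based on earlier reads, Line~72 can place only this fixed handle in the paired $\var{Keep}$ register. Once the handle is there, no process holds it in role (d), so that register never changes again. Thus Line~72 succeeds only finitely often.

From then on, no $\var{Next}$, $\var{Keep}$ or $\var{Last}$ variable changes. New walks do not fail, and they visit only unsealed handles. A CAS on one of these variables succeeds if its expected value was freshly read. A call that keeps taking steps must therefore push, park, claim, mark, retire, seal, hand off or free a handle. All of these have been excluded, so no call takes infinitely many steps.
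\end{proof}

\subsection{Proofs of the lower bounds}\label{app:lower}

\begin{proof}[Proof of Theorem~\ref{thm:space}]
Let $V$ be the set of values other than the encodings of true and false, so $|V|\ge2^{w-1}$. Use a first-fit allocator. Fix a prefix that creates $m$ objects with values in $V$ and handles for $p_1,\dots,p_n$. Below, a \emph{read} is a Read or an LL, and a value is changed by a CAS or by an LL and an SC.

For $k\in\{1,\dots,J\}^{n-1}$ and $v\in V^m$, extend the prefix as follows. For $i=1,\dots,n-1$ in turn, $p_i$ switches the first object between two fixed values of $V$ exactly $k_i$ times. It calls \op{Detect} at the start and after each operation. Let $d_i$ be its last detection value. It then invokes a read of the first object and crashes before taking a step. Finally, $p_n$ sets the objects to $v$, invokes a read, and crashes in the same way.

We claim that the resulting memory determines $(k,v)$. Let each process in turn run \op{Recover} and \op{Detect}, and then let $p_n$ read every object. The whole run has at most $3(nJ+m)$ operations. All local states were erased, so the results depend only on the memory. The reads return $v$.

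Suppose \op{Detect} returns $(d,r)$ to $p_i$, where $i<n$, and $d\ne d_i$. Then $r$ is the response of its crashed read, so $r\in V$. Had $p_i$ invoked a CAS or SC instead, the memory would be the same, and $r$ would have to be true or false. This is impossible, so $d=d_i$.

If $k$ and $k'$ first differ at index $i$, their runs agree until $p_i$ has made $\min(k_i,k_i')$ changes. No operation decreases its detection value. Each further change increases it, because that change is not safe to repeat. So the two values of $d_i$ differ, which proves the claim.

There are thus at least $J^{n-1}2^{m(w-1)}$ different memories. A memory of at most $S$ words is described by $S$ entries. Each entry is blank or gives an address, its contents, and a bit marking the start of a record. Hence $2^{(2w+2)S}\ge J^{n-1}2^{m(w-1)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:price}]
We hide steps as in~\cite{AW}. The new point is that a hidden process can only be poised on memory that survives everyone else's departure.

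The processes are $p_0,\dots,p_{N-1}$. An \emph{entry} is a \op{CreateHandle} followed by an \op{LL}. A configuration is \emph{empty} if nobody is present. The allocator serves the entries of each process from a private pool of $T+K$ records, and all other requests from outside the pools, always by first fit.

\emph{Claim.} Let $0\le k\le N-1$. From any reachable empty configuration, $p_0,\dots,p_k$ can reach a configuration $C$, and can also reach an empty configuration $C^\circ$, such that:
\begin{enumerate}
\item In $C$, exactly $p_1,\dots,p_k$ are present. Each is in its entry and is poised to write, CAS or free an address that is allocated in $C^\circ$.
\item The poised writes and CASes can be ordered into a sequence $\beta$ in which every CAS changes its variable. At most $T$ writes and $T$ CASes of $\beta$ act on any one variable.
\end{enumerate}
Two processes cannot be poised to free the same record. So the claim for $k=N-1$ gives $N-1\le(2T+1)K$.

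The claim is trivial for $k=0$. Assume it for some $k<N-1$, and let $q=p_{k+1}$. Build an infinite run without $q$ by repeating the following for $i=1,2,\dots$. Reach $C_i$ as in the claim, with associated $C_i^\circ$ and $\beta_i$. Execute $\beta_i$, reaching $D_i$. Let $p_1,\dots,p_k$ finish and leave. Let $p_0$ enter, perform a successful SC, and leave.

Memory is finite, so there are $i<j$ such that $D_i$ and $D_j$ have the same memory, and $\beta_i$ and $\beta_j$ have the same numbers of writes and CASes on each variable.

Start an entry of $q$ at $C_i$ and interleave it with $\beta_i$, preserving the order of $\beta_i$ on each variable. Call a variable \emph{full} if $\beta_i$ writes it $T$ times. Handle the next step of $q$ by the first rule that applies.
\begin{itemize}
\item Execute an allocation, a step on a record that $q$ allocated in this entry, a read, or a CAS that changes nothing.
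\item Place a write or CAS on a full variable immediately before the next unused write of $\beta_i$ to that variable. One remains, since $q$ takes at most $T$ steps.
\item For any other CAS, take the next unused step of $\beta_i$ on that variable, if there is one. If it is a write, place $q$'s CAS immediately before it. If it is a CAS, place $q$'s CAS immediately after it, where it fails.
\item Otherwise stop $q$.
\end{itemize}
Then finish $\beta_i$. Every change that $q$ made outside its new records was overwritten at once. The other processes can therefore continue to $D_j$ exactly as before, while $q$ takes no steps.

Suppose $q$ finished its entry. A solo VL by $q$ must return true at $D_i$ and false at $D_j$. But the memory and the state of $q$ are the same at both points, a contradiction.

So $q$ stopped, poised on an address $\rho$ outside its new records. The others could proceed to $C_j^\circ$ instead of $C_j$, and $q$ could take its step there. Hence $\rho$ is allocated in $C_j^\circ$.

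Let $C$ be $C_j$ with $q$ poised, and let $C^\circ$ be $C_j^\circ$, reached without $q$. If $q$ is poised to free, keep $\beta=\beta_j$. Otherwise append its step to $\beta_j$. If that step is a write, $\rho$ is not full, so the bound on writes still holds. If it is a CAS, then fewer than $T$ earlier steps of $q$ used up all the steps of $\beta_i$ on $\rho$, one each, so the bound on CASes still holds. That CAS changes $\rho$ in $D_i$, and therefore also in $D_j$. This proves the claim for $k+1$.
\end{proof}

\end{document}
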